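\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Bi-Lipschitz $G$-invariant diffusion maps}
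\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a compact group $G$ acts on a data set, a natural way to compare two points is by their diffusion distance after optimal alignment. Rosen, Cheng and Shkolnisky defined this distance, together with a $G$-invariant diffusion map that realizes a different one. We show that their map can distort the aligned distance arbitrarily, and construct an invariant map whose distortion is bounded uniformly over all data sets. If $q$ diffusion coordinates are retained, the distortion is $O(\sqrt{q\log q})$ for every compact matrix group and $O(\sqrt q)$ for abelian groups. Regardless of $q$, it is $O(\sqrt{\log|G|})$ for finite groups, and $O(\sqrt{\log L})$ for a fixed group and band limit $L$. The last three orders are optimal. The construction applies to every quotient $\R^d/G$, for which the previous general bounds covered only finite groups, and were superexponential in $d$ or polynomial in $|G|$. It also embeds every $k$-dimensional flat torus into Hilbert space with the optimal distortion $O(\sqrt k)$.
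\end{abstract}

\section{Introduction}\label{sec:intro}
Many data sets record each object in an arbitrary pose. A standard model is a set $X=\{x_1,\ldots,x_N\}\subset\CC^n$ together with a compact group $G$ of unitary matrices, where $x_i$ and $Ax_i$ describe the same object for all $A\in G$. Images with unknown in-plane rotations are the basic example. Algorithms for clustering and nearest-neighbor search expect Euclidean input, and so one looks for coordinates that ignore the pose and preserve the distances between the objects.

Rosen, Cheng and Shkolnisky~\cite{RCS} adapted diffusion maps~\cite{CL} to this setting. They first constructed an equivariant map $\Phi$, on which $G$ acts through a unitary representation $U$. It gives rise to the aligned diffusion distance
\begin{equation}\label{eq:introM}
M(i,j)=\min_{A\in G}|\Phi(x_i)-U(A)\Phi(x_j)|.
\end{equation}
Noting that a Euclidean embedding realizing~\eqref{eq:introM} is not guaranteed to exist, they went on to define an invariant map $\Psi$ from inner products of the blocks of $\Phi$. Their main theorem expresses $|\Psi(x_i)-\Psi(x_j)|$ through the relative displacements of pairs of random walks. It does not compare this quantity with $M(i,j)$, and we will see that no uniform comparison holds.

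In this work, we construct an invariant map $\Upsilon$ that satisfies
\begin{equation}\label{eq:introDist}
a\,M(i,j)\le\norm{\Upsilon(x_i)-\Upsilon(x_j)}\le b\,M(i,j),\qquad 1\le i,j\le N,
\end{equation}
with a bound on $b/a$ that does not depend on the positions of the points or on their number. The smallest ratio $b/a$ in~\eqref{eq:introDist} is called the distortion of $\Upsilon$. The infimum of the distortions of all maps from a metric space $Y$ into Hilbert space is denoted by $c_2(Y)$. Since~\eqref{eq:introM} is a distance between orbits, the problem is to bound $c_2(\R^d/G)$ for a compact group $G\le O(d)$.

Earlier work on invariant embeddings follows two lines. The first is spectral. It builds a graph Laplacian from whole orbits~\cite{GGL} or from an invariant kernel~\cite{VHT}, and studies its limit as the sample grows. The second, bilipschitz invariant theory~\cite{CIM}, studies~\eqref{eq:introDist} directly. It is known that $c_2(\R^d/G)$ is finite, and its value has been found for several special actions~\cite{BDMQV}. For finite $G$ there are two general bounds,
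\begin{equation}\label{eq:known}
c_2(\R^d/G)\le e^{O(d^4\log d)}\qquad\text{and}\qquad c_2(\R^d/G)=O\big(|G|^{5/2}\sqrt{\log|G|}\big),
\end{equation}
due to Eriksson-Bique~\cite{EB} and to Mixon and Qaddura~\cite{MQ}, respectively. The former result covers all flat orbifolds and also bounds the target dimension, and its author suggested that the true growth in $d$ is polynomial. The best exponent of $|G|$ is asked for in~\cite[Section~2.2]{BDMQV}. For infinite groups, Anderson~\cite{And} recently compared the distortions of different multiples of one representation, but we know of no general bound in terms of $d$. The most studied related family is that of $k$-dimensional flat tori. There, Khot and Naor~\cite{KN} proved a worst-case lower bound of order $\sqrt k$, and Agarwal, Regev and Tang~\cite{ART}, building on Haviv and Regev~\cite{HR}, proved the upper bound $O(\sqrt{k\log k})$.

We make three contributions. First, we define a single explicit embedding of $\R^d/G$, and prove that its distortion is
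\[
O(\sqrt{d\log d})\ \text{ for compact }G,\quad O(\sqrt d)\ \text{ for abelian }G,\quad O(\sqrt{\log|G|})\ \text{ for finite }G.
\]
This improves both bounds in~\eqref{eq:known}, shows that the exponent sought in~\cite{BDMQV} is zero, and closes the gap for flat tori. Second, we derive invariant diffusion maps that satisfy~\eqref{eq:introDist}. For a fixed group, such as $SO(2)$ or $SO(3)$, their distortion is $O(\sqrt{\log L})$, where $L$ is the largest frequency retained in $\Phi$. Third, we exhibit data sets on which these orders cannot be improved, except possibly for the logarithm in the first bound.

The embedding lets heat diffuse from each orbit, and records the square root of the heat density at every time, with a weight that vanishes at most times. Several ideas behind it come from earlier work. Gaussians at many scales were used for tori in~\cite{HR,ART}, and weighting scales by local geometry is the principle of measured descent~\cite{KLMN}. One of our weights is modeled on the $\beta$-numbers of Jones~\cite{Jones}, and we count the relevant scales with monotone quantities, as in quantitative stratification~\cite{CN}. These quantities come from the Gaussian model of orbit recovery~\cite{BBK}, and from the relation between mutual information and estimation error~\cite{GSV}.

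Section~\ref{sec:review} recalls the maps of~\cite{RCS}. Section~\ref{sec:heat} constructs the embedding of $\R^d/G$, and Section~\ref{sec:main} applies it to diffusion maps. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:summary} lists open questions. The proofs are given in the appendices.

\section{Diffusion maps under a group action}\label{sec:review}
In this section, we recall what we need from~\cite{RCS}. Let $\eta$ be the Haar probability measure on $G$, and write $[N]=\{1,\ldots,N\}$. For a bandwidth $\epsilon>0$, set
\[
W_{ij}(A,B)=e^{-|Ax_i-Bx_j|^2/\epsilon},\qquad D_{ii}=\sum_{j=1}^N\int_GW_{ij}(I,B)\,d\eta(B).
\]
The kernel $W_{ij}(A,B)/D_{ii}$ defines a random walk on $[N]\times G$. We write $P^t_{i,A}$ for the density of the walk $t\ge1$ steps after leaving $(i,A)$.

Let $U^\ell$ be the irreducible unitary representations (IURs) of $G$, of dimensions $d_\ell$. The transition operator has eigenvalues $\lambda_{n,\ell}\in[0,1]$. The corresponding eigenfunctions, orthonormal for the weights $D_{ii}$, are the entries of $(i,A)\mapsto\sqrt{d_\ell}\,\overline{U^\ell(A)}\,v_{n,\ell}(i)$, for certain vectors $v_{n,\ell}(i)\in\CC^{d_\ell}$. The equivariant and invariant diffusion maps are
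\begin{align*}
\Phi_t(i,A)&=\Big(\lambda_{n,\ell}^t\sqrt{d_\ell}\;\overline{U^\ell(A)}\,v_{n,\ell}(i)\Big)_{n,\ell},\\
\Psi_t(i)&=\Big(\lambda_{n,\ell}^t\lambda_{n',\ell}^t\sqrt{d_\ell}\,\ip{v_{n,\ell}(i)}{v_{n',\ell}(i)}\Big)_{n,n',\ell}.
\end{align*}

\begin{theorem}[{\cite[Theorems 6 and 14]{RCS}}]\label{thm:RCS}
Let $\Gamma^t_i(k,r,B)=\int_GP^t_{i,I}(k,A)P^t_{i,I}(r,AB)\,d\eta(A)$. Then,
\begin{align*}
M_t(i,j)&:=\min_{A\in G}|\Phi_t(i,I)-\Phi_t(j,A)|=\min_{A\in G}\norm{P^t_{i,I}-P^t_{j,A}}_{L^2(d\eta/D_{kk})},\\
E_t(i,j)&:=|\Psi_t(i)-\Psi_t(j)|=\norm{\Gamma^t_i-\Gamma^t_j}_{L^2(d\eta/D_{kk}D_{rr})}.
\end{align*}
\end{theorem}

In computations, one keeps only the blocks of $\Phi_t$ for which $\delta<\lambda_{n,\ell}^t<1$, where $\delta>0$. We denote the resulting map by $\Phi_{\delta,t}:[N]\times G\to\CC^q$. If $U(A)$ is the block-diagonal matrix formed by the retained $\overline{U^\ell(A)}$, then $\Phi_{\delta,t}(i,A)=U(A)\Phi_{\delta,t}(i,I)$. Moreover, $x_j=Bx_i$ implies that $\Phi_{\delta,t}(j,I)=U(B)\Phi_{\delta,t}(i,I)$ \cite[Proposition~7]{RCS}. The aligned distance becomes
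\begin{equation}\label{eq:Mdelta}
M_{\delta,t}(i,j)=\min_{A\in G}|\Phi_{\delta,t}(i,I)-U(A)\Phi_{\delta,t}(j,I)|.
\end{equation}
For finite $G$, it equals $M_t(i,j)$ once $\delta$ is small enough.

\section{The heat embedding of an orbit space}\label{sec:heat}
In this section, $G$ is any compact subgroup of $O(d)$, and $M(x,y)=\min_{A\in G}|x-Ay|$. For a matrix $K$, we write $\norm K$ for the operator norm, $\norm K_F$ for the Frobenius norm, and $K[v]=\ip v{Kv}$. The notation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. Times $s>0$ are measured by $d\mu=ds/s$.

Let $A$ be a Haar-distributed element of $G$, and let $\mathsf W_s$ be an independent standard Brownian motion in $\R^d$, with density $\gamma_s$. For $x\in\R^d$, the process $Y_s=Ax+\mathsf W_s$ has density
\[
p^x_s(z)=\int_G\gamma_s(z-Bx)\,d\eta(B).
\]
We regard $Y_s$ as a noisy observation of $Ax$, and define the estimators
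\[
\hat A_s(z)=\E[A\mid Y_s=z],\qquad m^x_s(z)=\hat A_s(z)x.
\]

The density $p^x_s$ depends only on the orbit $Gx$, and the map $x\mapsto\sqrt{s\,p_s^x}$ is Lipschitz into $L^2(\R^d)$. However, one time $s$ captures only a limited range of distances, and using all times with equal weights destroys the Lipschitz bound. We select the times with two quantities. The first is
\begin{equation}\label{eq:rho}
\rho_s(x)=\E\dist\big(m^x_s(Y_s),Gx\big),
\end{equation}
which measures how far local averages of the orbit are from the orbit itself. The second is built from the normalized Fisher information $J_s(x)$, the symmetric matrix given by
\begin{equation}\label{eq:J}
J_s(x)[v]=s\int\frac{(\partial_vp^x_s)^2}{p^x_s}\,dz,\qquad\text{and is}\qquad\kappa_s(x)=\norm{J_s(x)-J_{2s}(x)}.
\end{equation}
Here and below, $\partial_v$ is the derivative with respect to $x$ in the direction $v$, while $\nabla$ acts on $z$. The number $\kappa_s(x)$ is large when some direction of motion of $x$ stops being detectable near time $s$.

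\begin{definition}\label{def:heat}
Let $\theta=10^{-4}$ and $\bar A=\E A$, and set
\[
a_s(x)=\big(\rho_{2s}(x)-\theta\sqrt s\big)_++\sqrt s\,\big(\kappa_s(x)-\theta\big)_+.
\]
The heat embedding $\Upsilon:\R^d\to\R^d\oplus L^2(d\mu\,dz)$ is
\[
\Upsilon(x)=\Big(\bar Ax,\ (s,z)\mapsto a_s(x)\sqrt{p^x_s(z)}\Big).
\]
\end{definition}

For $B\in G$ we have $p_s^{Bx}=p^x_s$, $m_s^{Bx}=m^x_s$ and $J_s(Bx)=BJ_s(x)B^T$, and so $\Upsilon$ is $G$-invariant. In terms of the Hellinger distance $H_s(x,y)=\norm{\sqrt{p^x_s}-\sqrt{p^y_s}}_2$, we have
\begin{equation}\label{eq:identity}
\norm{\Upsilon(x)-\Upsilon(y)}^2=|\bar A(x-y)|^2+\int\Big((a_s(x)-a_s(y))^2+a_s(x)a_s(y)H_s^2(x,y)\Big)d\mu.
\end{equation}
The distortion of $\Upsilon$ is controlled by the error in estimating the pose,
\begin{equation}\label{eq:R}
R_s(x)=\E\big[(A-\hat A_s(Y_s))^T(A-\hat A_s(Y_s))\big]=I-\E\big[\hat A_s(Y_s)^T\hat A_s(Y_s)\big].
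\end{equation}
Specifically, let
\[
\cB(x)=\int\frac{|R_s(x)x|^2}{s}\,d\mu,\qquad\cT(x)=\int\norm{R_{2s}(x)-R_s(x)}\,d\mu,
\]
and set $\cK_G=1+\sup_x(\cB(x)+\cT(x))$.

\begin{theorem}\label{thm:bilip}
For every compact $G\le O(d)$ and all $x,y\in\R^d$, we have
\[
M(x,y)\lesssim\norm{\Upsilon(x)-\Upsilon(y)}\lesssim\sqrt{\cK_G}\,M(x,y).
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

We next bound $\cK_G$. For a set $\mathcal S$ of matrices, let $\cN(\mathcal S,r)$ be the least number of closed operator-norm balls of radius $r$, centered in $\mathcal S$, that cover $\mathcal S$. Let $\nu=\min\{d,\dim\spn G\}$, where the span is taken in the space of real $d\times d$ matrices.

\begin{theorem}\label{thm:K}
Let $G\le O(d)$ be compact.
\begin{enumerate}
\item We have $\cK_G\lesssim d\log(2d)$.
\item If $G$ is abelian, then $\cK_G\lesssim d$.
\item We have $\cK_G\lesssim1+\log\cN(G,1/\nu)$. In particular, $\cK_G\lesssim\log(2|G|)$ for finite $G$.
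\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:K}.
\end{proof}

\begin{remark}
The first assertion uses a theorem of Collins~\cite{Collins}, which rests on the classification of finite simple groups. No other step does. Without it, Lemma~\ref{lem:cover} with $r=2$ gives $\cK_G\lesssim d^2$, and hence distortion $O(d)$.
\end{remark}

The second assertion gives the upper bound that matches the lower bound of~\cite{KN}.

\begin{corollary}\label{cor:tori}
For every full-rank lattice $\Lambda\subset\R^k$, we have $c_2(\R^k/\Lambda)\lesssim\sqrt k$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tori}.
\end{proof}

\section{Bi-Lipschitz $G$-invariant diffusion maps}\label{sec:main}
We now return to the data set $X$. We identify $\CC^q$ with $\R^{2q}$, and let $\Upsilon$ be the heat embedding for the group $U(G)\le O(2q)$.

\begin{definition}
The bi-Lipschitz $G$-invariant diffusion map of $X$ is
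\[
\Upsilon_{\delta,t}(i)=\Upsilon\big(\Phi_{\delta,t}(i,I)\big),\qquad i\in[N].
\]
\end{definition}

Fix a bi-invariant Riemannian metric on $G$. We say that $\Phi_{\delta,t}$ has band limit $L\ge2$ if the entries of each retained IUR have Laplace eigenvalue at most $L^2$. For $SO(2)$, this means that only modes $e^{i\ell\varphi}$ with $|\ell|\le L$ are retained. For $SO(3)$, it bounds the degree of the Wigner matrices. Any number of eigenvectors may be retained for each IUR. The following is our main result.

\begin{theorem}\label{thm:main}
For every data set $X$ and all $\epsilon$, $\delta$ and $t$, the map $\Upsilon_{\delta,t}$ is $G$-invariant, and
\[
M_{\delta,t}(i,j)\lesssim\norm{\Upsilon_{\delta,t}(i)-\Upsilon_{\delta,t}(j)}\lesssim\sqrt{\cK}\;M_{\delta,t}(i,j),\qquad i,j\in[N],
\]
where $\cK$ may be taken to be any of the following:
\begin{enumerate}
\item $q\log(2q)$, for every compact matrix group $G$;
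\item $q$, if $G$ is abelian;
\item $\log(2|G|)$, if $G$ is finite;
\item $C_G\log L$, if the band limit is $L$, where $C_G$ depends only on $G$ and its metric.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By~\eqref{eq:identity}, the new distance has an exact expression in terms of probability densities of diffusions, as $E_t$ does in Theorem~\ref{thm:RCS}. In addition, a nearest neighbor in the new coordinates is an $O(\sqrt\cK)$-approximate nearest neighbor for the aligned distance.

\begin{remark}
By the Johnson--Lindenstrauss lemma~\cite{JL}, the points $\Upsilon_{\delta,t}(i)$ can be mapped into dimension $O(\log N)$ at the cost of a factor $2$ in the distortion.
\end{remark}

\section{Examples and lower bounds}\label{sec:examples}
\subsection{Data near a fixed point}
The map $\Psi_t$ depends smoothly on the data. As observed in~\cite{CIM}, smooth invariants fail to be bi-Lipschitz near points with extra symmetry. The next proposition shows that, for this reason, $\Psi_t$ satisfies no analog of Theorem~\ref{thm:main}, even for a group of order two.

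\begin{proposition}\label{prop:psi}
Let $G$ be $\{\pm1\}$ or $SO(2)$, acting on $\CC$ by multiplication. Let $X=\{0,h,1\}$ and $\epsilon=t=1$. For all small $h>0$, the distortion of $\Psi_1$ with respect to $M_1$ is $\gtrsim1/h$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:psi}.
\end{proof}

\subsection{Data on a torus}
Some distortion is unavoidable for any embedding. We show this by transferring the Fourier argument of Khot and Naor~\cite{KN} to diffusion distances.

\begin{proposition}\label{prop:sharp}
For each $k\ge4$ there is a prime $L\le2\cdot5^k$ with the following property. For both $G=\Z/L\Z$ and $G=SO(2)$, there are a unitary action on $\CC^k$, a finite data set, and parameters $\epsilon,\delta$, such that $q=2k$, all retained frequencies satisfy $|\ell|<L$, and every map from the data into Hilbert space has distortion $\gtrsim\sqrt k$ with respect to $M_{\delta,1}$.
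\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus, the worst-case orders $\sqrt q$, $\sqrt{\log|G|}$ and $\sqrt{\log L}$ in Theorem~\ref{thm:main} are optimal, the last already for $SO(2)$. In particular, the isometric embedding discussed in~\cite[Section~4]{RCS} does not exist in general for the distance~\eqref{eq:Mdelta}.

\section{Summary and future work}\label{sec:summary}
We constructed an invariant diffusion map that is bi-Lipschitz for the aligned diffusion distance. Its distortion has the best worst-case order for finite groups, for abelian groups, and in terms of the band limit. The same map bounds $c_2(\R^d/G)$ for all compact groups, and determines the worst-case order of distortion of flat tori.

Three questions remain. First, we do not know whether the factor $\sqrt{\log d}$ is needed for non-abelian groups. Second, for infinite groups Theorem~\ref{thm:main} concerns the truncated distance, and its bounds grow as $\delta\to0$. Third, although $\Upsilon$ is given by a formula, we have not optimized the absolute constants, and we give no efficient algorithm for the integrals in Definition~\ref{def:heat}. Such an algorithm for $SO(2)$ and $SO(3)$ would be needed for applications to images and volumes.

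\appendix
\section{Gaussian smoothing of orbits}\label{app:prelim}
We omit $x$ from the notation when it is fixed. The letters $Z,Z_1,Z_2$ denote standard Gaussian vectors independent of $A$, with $Z_1$ and $Z_2$ independent. For functions of such vectors, $\norm\cdot_2$ is the root mean square.

\subsection{Hermite expansions}
We use the following standard facts (see~\cite{Janson}). Every scalar or vector valued $f\in L^2(\gamma_1)$ is an orthogonal sum $\sum_{k\ge0}f_k$ of Hermite components, where $f_0=\E f$ and $f_1(z)=(\E\nabla f)z$. We have $\E\norm{\nabla f}_F^2=\sum_kk\norm{f_k}_2^2$, which is at least the variance of $f$. For $0\le r\le1$, we have
\begin{equation}\label{eq:mehler}
\E f\big(rz+\sqrt{1-r^2}\,Z\big)=\sum_kr^kf_k(z).
\end{equation}

\subsection{Invariant and equivariant functions}
Since $|Bx|=|x|$, the law of $A$ given $Y_s=z$ is proportional to $e^{\ip z{Bx}/s}d\eta(B)$. Hence $\hat A_s(Bz)=B\hat A_s(z)$ for $B\in G$, and
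\begin{equation}\label{eq:tweedie}
\nabla\log p_s(z)=\frac{m_s(z)-z}s,\qquad Q_s(z):=\nabla m_s(z)=\frac1s\operatorname{Cov}(Ax\mid Y_s=z).
\end{equation}
Estimating $Ax$ by $0$, or by the projection of $Y_s$ onto $\spn(Gx)$, shows that
\begin{equation}\label{eq:mmse}
R_s[x]=\E|Ax-m_s(Y_s)|^2\le\min\{|x|^2,\nu s\}.
\end{equation}
Suppose that $F(BA,Bz_1,Bz_2)=F(A,z_1,z_2)$ for all $B\in G$. The rotation invariance of the Gaussian law gives
\begin{equation}\label{eq:frame}
\E F\big(A,Ax+\sqrt sZ_1,Ax+\sqrt sZ_2\big)=\E F\big(I,x+\sqrt sZ_1,x+\sqrt sZ_2\big).
\end{equation}
Let $\cI_s\subset L^2(\gamma_1)$ consist of the functions $z\mapsto f(x+\sqrt sz)$ with $f$ invariant. Let $\cE_s\subset L^2(\gamma_1;\R^d)$ consist of those with $f$ equivariant, that is, $f(Bz)=Bf(z)$. Define
\[
\alpha^v_s(z)=\hat A_s(x+\sqrt sz)v,\qquad f^v_s(z)=\sqrt s\,(\partial_v\log p_s)(x+\sqrt sz).
\]

\begin{lemma}\label{lem:proj}\leavevmode
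\begin{enumerate}
\item The field $\alpha^v_s$ is the orthogonal projection of the constant $v$ onto $\cE_s$. Its mean is $(I-R_s)v$, and its variance is $(R_s-R_s^2)[v]$.
\item The function $f^v_s$ is the orthogonal projection of $\ip vZ$ onto $\cI_s$. It satisfies $\E f^v_s=0$, $\norm{f^v_s}_2^2=J_s[v]$ and $\E[f^v_s(Z)Z]=J_sv$. In particular, $0\preceq J_s\preceq I$.
\item Let $Z=(Z_1+Z_2)/\sqrt2$, and let $F$ be a square-integrable function of the pair $(x+\sqrt sZ_1,x+\sqrt sZ_2)$. If $F$ is invariant under the diagonal action of $G$, then $\E[F\mid Z]\in\cI_{s/2}$. If $F$ is equivariant, then $\E[F\mid Z]\in\cE_{s/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For equivariant $f$, apply~\eqref{eq:frame} to $\E\ip{f(Y_s)}{Av-\hat A_s(Y_s)v}=0$. This shows that $v-\alpha^v_s\perp\cE_s$. Therefore $\ip{v'}{\E\alpha^v_s}=\E\ip{\alpha^{v'}_s}{\alpha^v_s}=\ip{v'}{(I-R_s)v}$, by~\eqref{eq:frame} and~\eqref{eq:R}. This gives the mean and the variance.

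For bounded invariant $f$, differentiating $\int fp^x_s=\int f(z)\gamma_s(z-x)\,dz$ in $x$ gives $\E[f(x+\sqrt sZ)f^v_s(Z)]=\E[f(x+\sqrt sZ)\ip vZ]$. Since $\partial_v\log p_s$ is invariant, $f^v_s$ is the stated projection. Its mean vanishes because $\cI_s$ contains the constants. Its norm is given by~\eqref{eq:J} and~\eqref{eq:frame}, and the last identity follows by polarization.

Finally, the pair in the third assertion equals $x+\sqrt{s/2}\,Z\pm\sqrt{s/2}\,Z'$, where $Z'$ is independent of $Z$ and has a rotation-invariant law.
\end{proof}

\subsection{Dependence on time and on the base point}
If $p>0$ and $\tilde p$ solve the heat equation $\partial_s=\frac12\Delta$, and $F$ is $C^2$, then a direct computation gives $(\partial_s-\frac12\Delta)\big(pF(\tilde p/p)\big)=-\frac12pF''(\tilde p/p)|\nabla(\tilde p/p)|^2$. Thus,
\begin{equation}\label{eq:diss}
\partial_s\int pF(\tilde p/p)=-\frac12\int pF''(\tilde p/p)\,|\nabla(\tilde p/p)|^2.
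\end{equation}
We apply this only to Gaussian convolutions of compactly supported measures and to their derivatives. All integrands then have Gaussian decay, locally uniformly in $s$ and $x$, which justifies the differentiation and the integration by parts.

Take $p=p^x_s$. Choose $\tilde p=p^y_s$ with $F(r)=\sqrt r$, and then $\tilde p=p\hat A_sv$ (entrywise) and $\tilde p=\partial_vp$ with $F(r)=r^2$. By~\eqref{eq:tweedie}, we obtain
\begin{align}
-\partial_sH_s^2(x,y)&=\frac1{4s^2}\int|m^x_s-m^y_s|^2\sqrt{p^x_sp^y_s},\label{eq:dH}\\
s\,\partial_sR_s[v]&=\E\norm{\nabla\alpha^v_s}_F^2,\label{eq:dR}\\
J_s[v]-s\,\partial_sJ_s[v]&=\int|\partial_vm_s|^2p_s=\E|\nabla f^v_s|^2.\label{eq:dJ}
\end{align}

\begin{lemma}\label{lem:riccati}
Let $K_s$ be either $R_s$ or $I-J_s$. Then $s\,\partial_sK_s\succeq K_s-K_s^2\succeq0$, and
\[
\norm{K_u-K_u^2}\le\tfrac52\norm{K_{2s}-K_s},\qquad s\le u\le2s.
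\]
\end{lemma}
\begin{proof}
The right-hand side of~\eqref{eq:dR} is at least the variance of $\alpha^v_s$, which is $(R_s-R_s^2)[v]$. For $f=f^v_s$, equation~\eqref{eq:dJ} and Lemma~\ref{lem:proj} give
\[
-s\,\partial_sJ_s[v]=\sum_{k\ge2}(k-1)\norm{f_k}_2^2\ge\norm f_2^2-\norm{f_1}_2^2=(J_s-J_s^2)[v].
\]
Let $\tau=\norm{K_{2s}-K_s}$. By monotonicity, $\norm{K_{u'}-K_u}\le\tau$ for $u,u'\in[s,2s]$. The map $K\mapsto K-K^2=\frac14I-(K-\frac12I)^2$ is $1$-Lipschitz on $\{0\preceq K\preceq I\}$. Integrating the differential inequality against a top eigenvector of $K_u-K_u^2$ therefore gives $\tau\ge(\norm{K_u-K_u^2}-\tau)\log2$.
\end{proof}

\begin{lemma}\label{lem:taylor}
For all $x,y\in\R^d$, we have $\norm{J_s(x)-J_s(y)}\le6|x-y|/\sqrt s$, and
\[
\Big|2\sqrt s\,H_s(x,y)-\sqrt{J_s(x)[y-x]}\Big|\le\frac{3|x-y|^2}{2\sqrt s}.
\]
Moreover, $J_s(x)[v]\to|\bar Av|^2$ as $s\to\infty$.
\end{lemma}
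\begin{proof}
Let $h(x)=2\sqrt{s\,p^x_s}\in L^2(dz)$, so that $\norm{\partial_vh}_2^2=J_s[v]\le|v|^2$. Let $v,v'$ be unit vectors, and put $\tilde Z=A^T\mathsf W_s/\sqrt s$, which is standard Gaussian. Evaluated at $Y_s$, we have
\[
\sqrt s\,\frac{\partial_vp}p=\E\big[\ip v{\tilde Z}\mid Y_s\big],\qquad s\,\frac{\partial_v\partial_{v'}p}p=\E\big[\ip v{\tilde Z}\ip{v'}{\tilde Z}-\ip v{v'}\mid Y_s\big].
\]
By Jensen's inequality, the first has $L^4$ norm at most $3^{1/4}$, and the second has $L^2$ norm at most $\sqrt2$. Since
\[
\partial_v\partial_{v'}h=\sqrt{sp}\,\Big(\frac{\partial_v\partial_{v'}p}{p}-\frac{\partial_vp\,\partial_{v'}p}{2p^2}\Big),
\]
we get $\norm{\partial_v\partial_{v'}h}_2\le3/\sqrt s$. Both inequalities follow by Taylor's formula. The limit follows from the first inequality, because $J_s(0)[v]=|\bar Av|^2$.
\end{proof}

\section{Proofs of results from Section~\ref{sec:heat}}
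\subsection{Proof of the lower bound in Theorem~\ref{thm:bilip}}\label{app:lower}
By invariance, we may assume that $r:=M(x,y)=|x-y|>0$. Put $v=(y-x)/r$, $S=10^4r^2$ and $H_s=H_s(x,y)$. By~\eqref{eq:dH}, $H_s$ is continuous and non-increasing. It tends to $\sqrt2$ as $s\to0$, since the two orbits are disjoint and compact.

For unit vectors $e,e'$ and $a\ge a'\ge0$, we have $a|e-e'|\le|ae-a'e'|+(a-a')\le2|ae-a'e'|$. Hence,
\begin{equation}\label{eq:lowerbase}
\norm{\Upsilon(x)-\Upsilon(y)}^2\ge|\bar A(x-y)|^2+\frac14\int\max\{a_s(x),a_s(y)\}^2H_s^2\,d\mu.
\end{equation}

\emph{Case 1: $H_S\le1/1600$.} Choose $s_0\le S$ with $H_{s_0}=1/1600$. At every $z$, we have
\[
r\le|m^x_s-m^y_s|+\dist(m^x_s,Gx)+\dist(m^y_s,Gy).
\]
For $s\ge s_0$, integrate this against $\min\{p^x_s,p^y_s\}$, whose mass is at least $1-H_s\ge\frac12$. By the Cauchy--Schwarz inequality and~\eqref{eq:dH},
\[
r/2\le2s\sqrt{-\partial_sH_s^2}+\rho_s(x)+\rho_s(y).
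\]
Let $\Omega$ be the set of $s\in[s_0,2s_0]$ at which both $\rho_s(x)$ and $\rho_s(y)$ are at most $r/8$. On $\Omega$ we have $-s\,\partial_sH_s^2\ge r^2/(64s)\ge r^2/(128S)$. Therefore $\mu(\Omega)\le128\cdot10^4H_{s_0}^2=\frac12$.

It follows that the set of $s\in[s_0/2,s_0]$ with $2s\notin\Omega$ has measure at least $\log2-\frac12>0$. On this set, $H_s\ge1/1600$ and $\max\{a_s(x),a_s(y)\}\ge r/8-\theta\sqrt S\ge r/10$. So the right-hand side of~\eqref{eq:lowerbase} is $\gtrsim r^2$.

\emph{Case 2: $H_S>1/1600$.} Write $J_s=J_s(x)$. By Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:taylorS}
\Big|2\sqrt s\,H_s/r-\sqrt{J_s[v]}\Big|\le0.015,\qquad s\ge S.
\end{equation}
In particular, $J_S[v]\ge(0.125-0.015)^2=0.0121$. Let $b=10^{-3}$, and let $s_1\in[S,\infty]$ be the first time $s\ge S$ at which $\norm{J_s-J_s^2}\ge b$. We claim that
\begin{equation}\label{eq:persist}
J_s[v]\ge J_S[v]-8b\ge0.064^2\qquad\text{for all finite }s\in[S,s_1].
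\end{equation}

We may assume that $s_1>S$. On $[S,s_1]$ the spectrum of $J_s$ lies in $[0,2b]\cup[1-2b,1]$, and by continuity the number of eigenvalues in each interval is constant. Let $V_0$ be the spectral subspace of $J_S$ for the lower interval, and $V_1$ that of $J_s$ for the upper one. Their dimensions add up to $d$.

If $v_1\in V_1$ is a unit vector, then $(I-J_S)[v_1]\le(I-J_s)[v_1]\le2b$. So its projection onto $V_0$ has squared norm at most $2b/(1-2b)\le\frac14$. Consequently $\R^d=V_0\oplus V_1$, and $v=v_0+v_1$ with $v_i\in V_i$ and $|v_0|^2+|v_1|^2\le2$. The form $J_S-J_s$ is non-negative by Lemma~\ref{lem:riccati}, and is at most $2b|\cdot|^2$ on each of $V_0$ and $V_1$. Hence $(J_S-J_s)[v]\le4b(|v_0|^2+|v_1|^2)\le8b$, which proves~\eqref{eq:persist}.

If $s_1=\infty$, then $|\bar Av|\ge0.064$ by Lemma~\ref{lem:taylor}, and the first term of~\eqref{eq:lowerbase} suffices. Otherwise, \eqref{eq:taylorS} and~\eqref{eq:persist} give $H_{s_1}\ge r/(50\sqrt{s_1})$. For $s\in[s_1/2,s_1]$, Lemma~\ref{lem:riccati} gives $\kappa_s(x)\ge2b/5=4\theta$. Thus $a_s(x)H_s\ge3\theta\sqrt s\,H_{s_1}\gtrsim r$ on a set of measure $\log2$, and the bound again follows from~\eqref{eq:lowerbase}.\qed

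\subsection{Proof of the upper bound in Theorem~\ref{thm:bilip}}\label{app:upper}
Fix $x$. We first show that $m_s$ is nearly affine at most times, and then bound the two parts of the weight $a_s$. Let
\[
\xi_s(z)=\frac{m_s(x+\sqrt sz)-x}{\sqrt s}=\sum_{k\ge0}\xi_{s,k}(z)
\]
be the rescaled error and its Hermite expansion. By Lemma~\ref{lem:proj} and~\eqref{eq:tweedie}, we have $\xi_s\perp\cE_s$, $\xi_{s,0}=-R_sx/\sqrt s$ and $\xi_{s,1}(z)=\Pi_sz$, where $\Pi_s=\E Q_s(x+\sqrt sZ)$ is symmetric. Define
\[
w_s^2=|\xi_{s,0}|^2+\sum_{k\ge2}k\norm{\xi_{s,k}}_2^2,\qquad\omega_s^2=\sum_{j=-1}^2w_{2^js}^2+\int_{s/2}^{4s}w_u^2\,d\mu(u).
\]
Note that $\norm{\xi_s-\Pi_sZ}_2\le w_s$ and $\E\norm{Q_s(x+\sqrt sZ)-\Pi_s}_F^2\le w_s^2$. For $u\le S$, set
\[
\xi^S_u=\sum_{k\ge0}(u/S)^{(k-1)/2}\,\xi_{S,k}.
\]
By~\eqref{eq:mehler}, $x+\sqrt u\,\xi^S_u(z)=(\gamma_{S-u}*m_S)(x+\sqrt uz)$, and so $x+\sqrt u\,\xi^S_u\in\cE_u$.

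\begin{lemma}\label{lem:affine}
We have $\int\omega_s^2\,d\mu\lesssim\cB(x)$. Moreover, for $S\in\{s,2s,4s\}$ and $s/2\le u\le S$,
\[
\norm{\Pi_S-\Pi_u}_F\le\norm{\xi^S_u-\xi_u}_2\le3\omega_s.
\]
In particular, $\norm{\xi_u-\Pi_sZ}_2\le4\omega_s$ for $u\in\{s/2,4s\}$.
\end{lemma}
\begin{proof}
Let $e_s=\norm{\xi_s}_2^2=R_s[x]/s$. By~\eqref{eq:dR} with $v=x$, we have
\[
s\,\partial_se_s=\E\norm{\nabla\xi_s}_F^2-\norm{\xi_s}_2^2=\sum_{k\ge0}(k-1)\norm{\xi_{s,k}}_2^2.
\]
Since $k\le2(k-1)$ for $k\ge2$, it follows that
\begin{equation}\label{eq:we}
s\,\partial_se_s\le w_s^2\le2s\,\partial_se_s+3|R_sx|^2/s.
\end{equation}
Now $e_s\ge0$, and $e_s\to0$ as $s\to\infty$ by~\eqref{eq:mmse}. Integrating~\eqref{eq:we} gives $\int w_s^2\,d\mu\le3\cB(x)$. The first assertion follows, as $\mu$ is invariant under dilations.

The difference $\xi^S_u-\xi_u$ lies in $\cE_u$, and so is orthogonal to $\xi_u$. Hence, by~\eqref{eq:we},
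\[
\norm{\xi^S_u-\xi_u}_2^2=\norm{\xi^S_u}_2^2-e_u\le\frac Su|\xi_{S,0}|^2+e_S-e_u\le8w_S^2+\int_u^Sw^2\,d\mu\le8\omega_s^2.
\]
The first Hermite component of this difference is $(\Pi_S-\Pi_u)z$, which gives the remaining assertions.
\end{proof}

Let $\beta_s=s^{-1/2}\norm{\dist(x+\sqrt s\,\xi_s,Gx)}_2$. By~\eqref{eq:frame}, $s\beta_s^2=\E\dist(m_s(Y_s),Gx)^2$, and so $\rho_s\le\sqrt s\,\beta_s$.

\begin{lemma}\label{lem:beta}
We have $\int\beta_s^2\,d\mu\lesssim\cB(x)$.
\end{lemma}
\begin{proof}
Fix $s$, put $S=2s$, and let $\zeta_u=x+\sqrt u\,\xi^S_u\in\cE_u$ for $u\in[s/2,s]$. Then
\[
2\sqrt u\,\partial_u\zeta_u-\xi^S_u=\sum_{k\ge0}(k-1)(u/S)^{(k-1)/2}\xi_{S,k}.
\]
As $\frac14\le u/S\le\frac12$, every coefficient has modulus at most $2$, and that of $k=1$ vanishes. With Lemma~\ref{lem:affine}, this gives $\norm{2\sqrt u\,\partial_u\zeta_u-\xi_u}_2\le2w_S+3\omega_s\le5\omega_s$.

Let $\varphi=\gamma_\sigma*\dist(\cdot,Gx)$ for some $\sigma>0$. It is positive, smooth, invariant and $1$-Lipschitz. The field $(\varphi\nabla\varphi)(\zeta_u)$ belongs to $\cE_u$, and is therefore orthogonal to $\xi_u$. Thus,
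\[
\frac12\Big|\partial_u\norm{\varphi(\zeta_u)}_2^2\Big|=\Big|\E\Big\langle(\varphi\nabla\varphi)(\zeta_u),\ \partial_u\zeta_u-\frac{\xi_u}{2\sqrt u}\Big\rangle\Big|\le\norm{\varphi(\zeta_u)}_2\,\frac{5\omega_s}{2\sqrt u}.
\]
Integrating over $[s/2,s]$ and letting $\sigma\to0$, we get
\[
\norm{\dist(\zeta_s,Gx)}_2\le\norm{\dist(\zeta_{s/2},Gx)}_2+5\sqrt s\,\omega_s.
\]
By Lemma~\ref{lem:affine}, $\norm{\dist(\zeta_u,Gx)}_2$ differs from $\sqrt u\,\beta_u$ by at most $3\sqrt u\,\omega_s$. Hence $\beta_s\le\beta_{s/2}/\sqrt2+11\omega_s$. Since $\beta_s^2\le e_s\le d$, iteration gives $\beta_s\le11\sum_{j\ge0}2^{-j/2}\omega_{2^{-j}s}$. The lemma follows from Minkowski's inequality in $L^2(\mu)$ and Lemma~\ref{lem:affine}.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\int\kappa_s\,d\mu\lesssim\cB(x)+\cT(x)$.
\end{lemma}
\begin{proof}
Fix $s$, and write $\Pi=\Pi_s$, $\omega=\omega_s$ and $\tau=\norm{R_{4s}-R_{s/2}}\le1$. The integral of $\tau$ with respect to $\mu$ is at most $3\cT(x)$. By Lemma~\ref{lem:affine}, it is enough to show that $\kappa_s\lesssim\omega^2+\tau$. Throughout the proof, $Z=(Z_1+Z_2)/\sqrt2$.

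We first bound $\Pi$. Let $Y^i=Ax+\sqrt sZ_i$ for $i=1,2$, and let $\bar Y$ be their average. The law of $A$ given $(Y^1,Y^2)$ is proportional to $e^{2\ip{\bar Y}{Bx}/s}d\eta(B)$, so the conditional covariance of $Ax$ is $\frac s2Q_{s/2}(\bar Y)$. Let $e$ be a top unit eigenvector of $Q_s(Y^1)$, chosen as a measurable function of $Y^1$. Then
\[
\E Q_{s/2}(\bar Y)[e]\le\frac2s\,\E\ip e{Ax-Y^2}^2=2,
\]
and so $\E\norm{Q_s(Y^1)}\le2+\E\norm{Q_s(Y^1)-Q_{s/2}(\bar Y)}$. By~\eqref{eq:frame}, we may set $A=I$ in both of these expectations. Therefore,
\begin{equation}\label{eq:Pi}
\norm\Pi\le2+w_s+\norm{\Pi_s-\Pi_{s/2}}+w_{s/2}\le2+5\omega.
\end{equation}

Now let $v$ be a unit vector, and let $\phi(z)=\hat A_{4s}(z)v$. This field is equivariant and $|\phi|\le1$. By Lemmas~\ref{lem:proj} and~\ref{lem:riccati}, $\phi(x+\sqrt{4s}\,Z_1)$ has mean $\bar v=(I-R_{4s})v$ and variance at most $\frac52\tau$. We split $v=v_1+v_2+v_3$, where
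\[
v_1=(I-\Pi)\bar v,\qquad v_2=\Pi\bar v,\qquad v_3=v-\bar v.
\]

\emph{The vector $v_1$.} Put $y_i=x+\sqrt{4s}\,Z_i$, and consider the invariant function
\[
F=\frac{\ip{\phi(y_1)}{y_2-m_{4s}(y_2)}}{\sqrt{4s}}=\ip{\phi(y_1)}{Z_2-\xi_{4s}(Z_2)}.
\]
We have
\[
F-\ip{v_1}{Z_2}=\ip{\phi(y_1)}{\Pi Z_2-\xi_{4s}(Z_2)}+\ip{(I-\Pi)(\phi(y_1)-\bar v)}{Z_2}.
\]
The first term has norm at most $4\omega$. By independence, the second has norm at most $\norm{I-\Pi}\sqrt{5\tau/2}$. By Lemma~\ref{lem:proj}, $\E[F\mid Z]\in\cI_{2s}$, while $\E[\ip{v_1}{Z_2}\mid Z]=\ip{v_1}Z/\sqrt2$. Hence, using~\eqref{eq:Pi} and $\tau\le1$,
\[
(I-J_{2s})[v_1]=\dist\big(\ip{v_1}Z,\cI_{2s}\big)^2\le2\norm{F-\ip{v_1}{Z_2}}_2^2\lesssim\omega^2+\tau.
\]

\emph{The vector $v_2$.} Let $f=f_s^{v_2}$ and $F=f(Z_2)\,(\gamma_{3s}*\phi)(x+\sqrt sZ_1)$. The second factor is bounded by $1$ and has mean $\bar v$. Since $\E f=0$, independence gives
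\[
\E\ip F{\Pi Z}=\frac1{\sqrt2}\,\E\big[f(Z_2)\ip{\Pi\bar v}{Z_2}\big]=\frac{\norm f_2^2}{\sqrt2}.
\]
On the other hand, $\E[F\mid Z]\in\cE_{s/2}$ by Lemma~\ref{lem:proj}, so $\E\ip F{\xi_{s/2}(Z)}=0$. Subtracting, we get $\norm f_2^2/\sqrt2\le4\omega\norm f_2$. That is, $J_s[v_2]\le32\omega^2$.

\emph{The vector $v_3$.} Let $f=f_s^{v_3}$ and $F=f(Z_2)(Z_2-Z_1)$. This is an equivariant function of $(x+\sqrt sZ_1,x+\sqrt sZ_2)$, so $\E\ip F{v-\alpha^v_{s/2}(Z)}=0$ by Lemma~\ref{lem:proj}. As $Z_2-Z_1$ is independent of $Z$, we obtain
\[
\norm f_2^2=\E\ip F{v-\bar v}=\E\ip F{\alpha^v_{s/2}(Z)-\bar v}\le\sqrt2\,\norm f_2\,\norm{\alpha^v_{s/2}-\bar v}_2.
\]
The mean of $\alpha^v_{s/2}$ is within $\tau$ of $\bar v$, and its variance is at most $\frac52\tau$. Thus $J_s[v_3]\le7\tau$.

Finally, the non-negative form $J_s-J_{2s}$ is dominated by both $I-J_{2s}$ and $J_s$. Therefore,
\[
(J_s-J_{2s})[v]\le3\big((I-J_{2s})[v_1]+J_s[v_2]+J_s[v_3]\big)\lesssim\omega^2+\tau.\qedhere
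\]
\end{proof}

We can now prove the upper bound. Let $x$ move along a line with unit direction $v$, and put $j_s=-s\,\partial_sJ_s[v]\ge0$. Since $0\preceq J_s\preceq I$, we have $\int j_s\,d\mu\le1$.

For fixed $s$ and $z$, the function $\dist(m^x_s(z),Gx)$ is locally Lipschitz in $x$, and changes at a rate of at most $1+|\partial_vm_s(z)|$. So $\rho_s$ is locally Lipschitz. By the Cauchy--Schwarz inequality, \eqref{eq:J} and~\eqref{eq:dJ}, almost everywhere on the line we have
\[
|\partial_v\rho_s|\le\int(1+|\partial_vm_s|)\,p_s+\int\dist(m_s,Gx)\,|\partial_vp_s|\le2+\sqrt{j_s}+\beta_s.
\]
By Lemma~\ref{lem:taylor}, we also have $\sqrt s\,|\partial_v\kappa_s|\le12$.

The first summand of $a_s$ vanishes unless $\beta_{2s}>\theta/\sqrt2$, and the second vanishes unless $\kappa_s>\theta$. A Lipschitz function has zero derivative almost everywhere on its zero set. Since $\theta$ is an absolute constant and $\kappa_s\le1$, we conclude that almost everywhere
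\[
|\partial_va_s|^2+\frac{a_s^2}s\lesssim\beta_{2s}^2+j_{2s}+\kappa_s.
\]
As $\norm{\sqrt{p_s}}_2=1$ and $\norm{\partial_v\sqrt{p_s}}_2^2\le1/(4s)$, the same bound holds for the squared speed of the curve $a_s\sqrt{p_s}$ in $L^2(dz)$. By Lemmas~\ref{lem:beta} and~\ref{lem:kappa}, the $\mu$-integral of the right-hand side is $\lesssim\cK_G$ at every point of the line.

Integrating along the segment from $x$ to $y$, and using the Cauchy--Schwarz inequality and Tonelli's theorem, we get $\norm{\Upsilon(x)-\Upsilon(y)}^2\lesssim\cK_G|x-y|^2$. By invariance, $|x-y|$ may be replaced by $M(x,y)$. Since $\Upsilon(0)=0$, and $\cK_G<\infty$ by Theorem~\ref{thm:K}, this also shows that $\Upsilon$ takes values in the stated Hilbert space.\qed

\subsection{Proof of Theorem~\ref{thm:K}}\label{app:K}
By telescoping, every monotone function $\psi:(0,\infty)\to[0,b]$ satisfies
\begin{equation}\label{eq:tele}
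\int|\psi(2s)-\psi(s)|\,d\mu\le b\log2\le b.
\end{equation}
Fix $x$, and let $P$ be the orthogonal projection onto the vectors fixed by the stabilizer $G_x$. Since $R_s(Bx)=BR_s(x)B^T$, the matrix $R_s$ commutes with $G_x$, and so $R_sx=PR_sx$.

\begin{lemma}\label{lem:cover}
We have $\cT(x)\le d$. Furthermore, for every $r>0$,
\[
\cB(x)\lesssim\log\cN(GP,r)+\nu^2r^2,\qquad\cT(x)\lesssim\log\cN(G,r)+\nu r^2.
\]
\end{lemma}
\begin{proof}
Since $R_s$ is non-decreasing, $\norm{R_{2s}-R_s}\le\operatorname{tr}R_{2s}-\operatorname{tr}R_s$. The first claim follows from~\eqref{eq:tele}.

For the other two, we round $A$ to a net. We bound the contribution of the rounded value by its entropy, and that of the remainder as follows. Each of the spaces $\spn G$ and $\spn(GP)$ carries a Euclidean norm that lies between $\norm\cdot$ and $\sqrt\nu\,\norm\cdot$. Indeed, we take the Frobenius norm if $\nu=d$, and use John's ellipsoid theorem otherwise. Let $F$ be a random element of one of these spaces with $\norm F\le r$, and let $F_s$ be its conditional expectations along a decreasing family of $\sigma$-algebras. Martingale increments are orthogonal, so~\eqref{eq:tele} gives
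\begin{equation}\label{eq:mart}
\int\E\norm{F_s-F_{2s}}^2\,d\mu\le\nu r^2.
\end{equation}
For functions of $A$, conditioning on $Y_s$ is the same as conditioning on $(Y_u)_{u\ge s}$. This remains so when a function of $A$ is also given. Thus~\eqref{eq:mart} applies to the conditional expectations below.

\emph{The bound on $\cB$.} Let $\mathsf C$ be a measurable function of $A$ that takes at most $\cN(GP,r)$ values and satisfies $\norm{AP-\mathsf C}\le r$. Write $\hat A_s=\hat A_s(Y_s)$ and $\tilde A_s=\E[A\mid Y_s,\mathsf C]$. Then $R_s=R'_s+R''_s$, where
\[
R'_s=\E\big[(\tilde A_s-\hat A_s)^T(\tilde A_s-\hat A_s)\big],\qquad R''_s=\E\big[(A-\tilde A_s)^T(A-\tilde A_s)\big],
\]
and both matrices lie between $0$ and $I$.

Let $\iota_s\in[0,\log\cN(GP,r)]$ be the mutual information between $\mathsf C$ and $Y_s$. Apply~\eqref{eq:diss} to the function $u\mapsto u\log u$ and the density $\tilde p$ of $Y_s$ given $\mathsf C$, and average over $\mathsf C$. This yields $-\partial_s\iota_s=R'_s[x]/(2s^2)$, a form of the identity of~\cite{GSV}. Since $|R'_sx|^2\le R'_s[x]$, we get
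\begin{equation}\label{eq:coarse}
\int\frac{|R'_sx|^2}s\,d\mu\le2\log\cN(GP,r).
\end{equation}

Next, let $\Delta_u=\tilde A_u-\tilde A_{2u}$ and $g_u^2=\E\norm{\Delta_uP}^2$. By~\eqref{eq:mart} with $F=AP-\mathsf C$, we have $\int g_u^2\,d\mu\le\nu r^2$. Orthogonality of increments gives $R''_{2u}=R''_u+\E[\Delta_u^T\Delta_u]$. By~\eqref{eq:mmse}, $\E|\Delta_ux|^2\le R''_{2u}[x]\le2\nu u$, and $|R''_ux|^2\le\nu u\to0$ as $u\to0$. Therefore,
\[
|PR''_sx|=\Big|\sum_{j\ge1}\E\big[(\Delta_{2^{-j}s}P)^T\Delta_{2^{-j}s}\,x\big]\Big|\le\sqrt{2\nu s}\,\sum_{j\ge1}2^{-j/2}g_{2^{-j}s}.
\]
By Minkowski's inequality, $\int s^{-1}|PR''_sx|^2\,d\mu\lesssim\nu^2r^2$. Together with~\eqref{eq:coarse} and $R_sx=PR'_sx+PR''_sx$, this proves the bound.

\emph{The bound on $\cT$.} Now let $\mathsf C$ take at most $\cN(G,r)$ values in $G$, with $F=A-\mathsf C$ satisfying $\norm F\le r$. Let $\pi_s$ be the law of $\mathsf C$ given $Y_s$, let $\iota_s$ be their mutual information, and let $F_s=\E[F\mid Y_s]$. Since $R_{2s}-R_s=\E[(\hat A_s-\hat A_{2s})^T(\hat A_s-\hat A_{2s})]$ and $\norm{\mathsf C}=1$, we have
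\[
\norm{R_{2s}-R_s}\le\E\norm{\hat A_s-\hat A_{2s}}^2\le2\,\E\norm{\pi_s-\pi_{2s}}_{\ell^1}^2+2\,\E\norm{F_s-F_{2s}}^2.
\]
By Pinsker's inequality, $\E\norm{\pi_s-\pi_{2s}}_{\ell^1}^2\le2\,\E\,\mathrm{KL}(\pi_s\|\pi_{2s})=2(\iota_s-\iota_{2s})$. We conclude by~\eqref{eq:tele} and~\eqref{eq:mart}.
\end{proof}

The third assertion of Theorem~\ref{thm:K} follows from Lemma~\ref{lem:cover} with $r=1/\nu$, because $\cN(GP,r)\le\cN(G,r)$.

For the second assertion, decompose $\R^d$ into orthogonal irreducible subspaces $V_j$, and write $x=\sum_jx_j$ accordingly. As $G$ is abelian, $\dim V_j\le2$. By Lemma~\ref{lem:proj}, $R_s=I-\E\hat A_s(x+\sqrt sZ)$ lies in $\spn G$. So it preserves each $V_j$ and commutes with $G$. Being symmetric, it acts on $V_j$ as a scalar $r_j(s)\in[0,1]$. Estimating $Ax_j$ by the projection of $Y_s$ onto $V_j$ gives $r_j(s)|x_j|^2=R_s[x_j]\le2s$. Hence,
\[
\cB(x)\le\sum_{j:\,x_j\ne0}\int_0^\infty\min\Big\{\frac{|x_j|^2}{s^2},\frac4{|x_j|^2}\Big\}\,ds\le4d.
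\]
Together with $\cT(x)\le d$, this proves the assertion.

For the first assertion, by Lemma~\ref{lem:cover} it suffices to show that $\log\cN(GP,3r)\lesssim d\log(2d)$ for $r=1/d$. We use two known results.
\begin{itemize}
\item A compact Lie group has a finite subgroup $\Gamma$ that meets every component. Its identity component equals $TG'$, where $T$ is a torus and $G'$ is compact, connected and semisimple~\cite[Chapter~6]{HM}.
\item For $d\ge71$, every finite subgroup of $GL_d(\CC)$ has an abelian normal subgroup of index at most $(d+1)!$~\cite{Collins}.
\end{itemize}
The first gives $G=\Gamma TG'$, and so $\cN(GP,3r)\le\cN(\Gamma,r)\,\cN(T,r)\,\cN(G'P,r)$.

An abelian subgroup of $O(d)$ is unitarily diagonalizable, so its covering number at radius $r$ is at most $(8/r)^d$. This bounds $\cN(T,r)$. By the second result, $\cN(\Gamma,r)\le(d+71)!\,(8/r)^d$. This way of estimating the metric entropy of a finite group is due to Breuillard and Pisier~\cite{BP}.

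It remains to treat $G'$, which we equip with the bi-invariant Riemannian metric induced by $\norm\cdot_F$. Every element lies in a maximal torus, whose Lie algebra is spanned by at most $d$ simple coroots $E_j$. Each $E_j$ is the image of $\operatorname{diag}(i,-i)$ under the differential of a homomorphism $SU(2)\to G'$. Hence $\exp(2\pi E_j)=I$. Also $\norm{E_j}\le d-1$, since this bounds the weights of a $d$-dimensional representation of $SU(2)$. So every element of $G'$ has the form $\exp(\sum_jt_jE_j)$ with $|t_j|\le\pi$, and the diameter of $G'$ is at most $\pi d^{5/2}$.

The Riemannian quotient $G'/G'_x$ has no larger diameter, and its dimension is $\dim G'x\le d$. By O'Neill's formula, its sectional curvature is non-negative. By the Bishop--Gromov inequality (see~\cite{Petersen} for both), an $r$-separated subset of it has at most $(2\pi d^{5/2}/r)^d$ points. The map $BG'_x\mapsto BP$ is well defined, since $G'_x$ fixes the range of $P$, and it is $1$-Lipschitz. Thus $\cN(G'P,r)\le(2\pi d^{5/2}/r)^d$. Multiplying the three bounds completes the proof.\qed

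\subsection{Proof of Corollary~\ref{cor:tori}}\label{app:tori}
A linear map of condition number at most $2$ takes $\Lambda$ to a lattice with a rational basis. After scaling, we may therefore assume that $2\pi\Z^k\subset\Lambda$. The finite abelian group $G=\Lambda/2\pi\Z^k$ acts on $\CC^k$ by the matrices $\operatorname{diag}(e^{i\lambda_1},\ldots,e^{i\lambda_k})$, $\lambda\in\Lambda$. Chords and arcs of the unit circle differ by a factor of at most $\pi/2$. So $\varphi\mapsto(e^{i\varphi_1},\ldots,e^{i\varphi_k})$ induces an embedding of $\R^k/\Lambda$ into $\CC^k/G$ with distortion at most $\pi/2$. Now apply Theorems~\ref{thm:bilip} and~\ref{thm:K} with $d=2k$.\qed

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:examples}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Invariance follows from the equivariance of $\Phi_{\delta,t}$ and the invariance of $\Upsilon$. By~\eqref{eq:Mdelta}, $M_{\delta,t}$ is the orbit distance for the group $U(G)\le O(2q)$. So the lower bound and the first three upper bounds follow from Theorems~\ref{thm:bilip} and~\ref{thm:K}.

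For the fourth, let $\{E_j\}$ be any orthonormal basis of the Lie algebra of $G$. The matrix $-\sum_jdU^\ell(E_j)^2$ is the Laplace eigenvalue of $U^\ell$ times the identity, and each of its terms is positive semidefinite. Hence $\norm{dU(E)}\le L$ for every unit vector $E$, and $U$ is $L$-Lipschitz on each component of $G$. By the Peter--Weyl theorem and Weyl's law, $\nu\le2\sum_\ell d_\ell^2\le C'_GL^{\dim G}$, where the sum is over the distinct retained IURs. Therefore,
\[
\cN(U(G),1/\nu)\le C''_G(L\nu)^{\dim G}\le L^{C_G},
\]
with constants that depend only on $G$ and its metric. The third assertion of Theorem~\ref{thm:K} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:psi}}\label{app:psi}
Let $(x_1,x_2,x_3)=(0,h,1)$. For $z\in\CC$, let $P_z$ be the probability density on $[3]\times G$ proportional to $e^{-|z-Bx_k|^2}$. Then $P^1_{i,A}=P_{Ax_i}$. The normalizing constants, including the $D_{kk}$, stay bounded above and below as $h\to0$. We use the formulas of Theorem~\ref{thm:RCS}.

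The function $\int_GP_z(k,A)P_z(r,AB)\,d\eta(A)$ is smooth in $(z,h)$, and it is even in $z$ because $-1\in G$. Hence $E_1(1,2)\lesssim h^2$. On the other hand, $P_0(3,\cdot)$ is constant, while $P_h(3,B)$ is proportional to $e^{2h\operatorname{Re}B}$. The distance of the latter from the constants is $\gtrsim h$, and is unchanged by translations. So $M_1(1,2)\gtrsim h$.

Next, $\Gamma^1_1(3,3,\cdot)$ is constant, while $\Gamma^1_3(3,3,\cdot)$ is proportional to the autocorrelation of $e^{2\operatorname{Re}B}$. This is not constant, since its Fourier coefficients are the squared moduli of those of a non-constant function. Thus $E_1(1,3)\gtrsim1$, and clearly $M_1(1,3)\lesssim1$. The distortion is at least
\[
\frac{E_1(1,3)}{M_1(1,3)}\cdot\frac{M_1(1,2)}{E_1(1,2)}\gtrsim\frac1h,
\]
as claimed.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
We first choose the action. The number of $n\in\Z^k$ with $|n|^2\le k$ is at most $e^k(\sum_{j\in\Z}e^{-j^2})^k\le5^k$. Let $L$ be a prime with $5^k<L\le2\cdot5^k$. For each such $n\ne0$, a uniformly random $a\in\{0,\ldots,L-1\}^k$ satisfies $\ip na\equiv0\pmod L$ with probability $1/L$. So some $a$ satisfies
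\begin{equation}\label{eq:noshort}
\ip na\not\equiv0\pmod L\qquad\text{whenever }0<|n|^2\le k.
\end{equation}
Dividing $a$ by the greatest common divisor of its entries preserves~\eqref{eq:noshort}, so we take that divisor to be $1$. Let $G$ consist of the matrices $\operatorname{diag}(\zeta^{a_1},\ldots,\zeta^{a_k})$, where $\zeta$ ranges over the $L$-th roots of unity or over the unit circle. Let $\mathbb T^k\subset\CC^k$ be the torus of vectors with unimodular entries. Choose a finite set $X\subset\mathbb T^k$ of points in distinct orbits, such that every point of $\mathbb T^k$ is within distance $1$ of $GX$.

Next, we show that the orbit distance $M$ on $X$ requires distortion $\gtrsim\sqrt k$. Let $z,z'$ be independent and uniform in $\mathbb T^k$, and let $c=10^{-3}$. For fixed $y\in\mathbb T^k$, the inequality $|1-e^{i\varphi}|\ge2|\varphi|/\pi$ on $[-\pi,\pi]$ gives
\[
\mathbb P\big(|y-z'|\le2c\sqrt k\big)\le e^k\,\E e^{-|y-z'|^2/4c^2}\le(3c)^k.
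\]
The orbit $Gz$ lies on a curve in $\mathbb T^k$ of length at most $2\pi L\sqrt k$. It is therefore covered by at most $7L/c$ balls of radius $c\sqrt k$ centered in $\mathbb T^k$. So $\mathbb P(M(z,z')\le c\sqrt k)\le14(15c)^k/c\le\frac12$, and $\E M(z,z')\ge c\sqrt k/2$.

Suppose that a Hilbert-valued map $F$ satisfies $M(x_i,x_j)\le|F(x_i)-F(x_j)|\le b\,M(x_i,x_j)$, with $b\ge1$. Extend $F$ invariantly to $GX$, extend it to $\CC^k$ by Kirszbraun's theorem, and average over $G$. The result is invariant and $b$-Lipschitz, and agrees with $F$ on $X$. By~\eqref{eq:noshort}, its Fourier coefficients on $\mathbb T^k$ vanish for $0<|n|^2\le k$. By Parseval's identity, its variance is at most $k^{-1}\sum_{l=1}^k\E|\partial_{\varphi_l}F|^2\le b^2$. Moving $z$ and $z'$ to their nearest points in $GX$, we obtain
\[
c\sqrt k/2\le\E M(z,z')\le2+2b+\E|F(z)-F(z')|\le6b.
\]

Finally, we show that $M_{\delta,1}$ approximates a multiple of $M$ when the bandwidth is large. Keep $X$ fixed and let $\epsilon\to\infty$. Define $z_l(i,A)=(Ax_i)_l$ on $[N]\times G$. By~\eqref{eq:noshort} and $k\ge4$, the $2k+1$ functions $1,z_l,\overline{z_l}$ transform under distinct characters of $G$. So they are orthogonal, and each has squared norm $N$. We have
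\[
W_{ij}(A,B)=e^{-2k/\epsilon}\Big(1+\frac2\epsilon\operatorname{Re}\ip{Ax_i}{Bx_j}+O(\epsilon^{-2})\Big),\qquad D_{ii}=Ne^{-2k/\epsilon}\big(1+O(\epsilon^{-2})\big).
\]
The self-adjoint operator $D^{-1/2}WD^{-1/2}$, which is conjugate to the transition operator, thus equals $P_0+\epsilon^{-1}P_1+O(\epsilon^{-2})$ in operator norm. Here $P_0$ is the orthogonal projection onto the constants, and $P_1$ is that onto the span of the $z_l$ and $\overline{z_l}$.

All these operators preserve the $N$-dimensional space of functions belonging to each character, and on each such space $P_0+P_1$ has rank at most one. Hence, apart from the eigenvalue $1$, there are $2k$ eigenvalues $\epsilon^{-1}(1+o(1))$, and all others are $O(\epsilon^{-2})$. Up to unimodular factors and a common scale, the corresponding $2k$ eigenfunctions converge uniformly to $z_l$ and $\overline{z_l}$. For large $\epsilon$, the threshold $\delta=\epsilon^{-3/2}$ retains exactly these eigenfunctions. So $q=2k$, and the retained frequencies are $\pm a_l$. Moreover, a constant multiple of $M_{\delta,1}(i,j)$ converges to $M(x_i,x_j)$ for all $i,j$. Since $X$ is finite, for large $\epsilon$ the two distances agree up to scale and a factor of $2$, which completes the proof.\qed

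\end{document}
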